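# Kernel Density Estimation for Length-Biased Data When the Density Need Not Vanish at the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density $f$ on $[0,\infty)$ with finite mean is estimated from a length-biased sample. Kakizawa (2023) obtained a mean integrated squared error (MISE) of order $n^{-4/5}$ for an asymmetric kernel estimator, under conditions that force $f(0)=0$. For a class of kernels containing the gamma and Birnbaum–Saunders kernels, we show that this expansion needs only three integrability conditions on $f$ and its derivatives. If $f'$ and $xf''$ are square integrable but $f(0)>0$, the rate is at best $n^{-2/3}$, and the gamma kernel has infinite MISE. We then optimize over all nonrandom nonnegative kernels. Over large Hölder balls of smoothness two, the best worst-case rate is $n^{-3/4}$. We find the sharp constant, in the limit of large radius, and a kernel attaining it. Lastly, a signed kernel that widens towards the origin has an exact MISE expansion of order $n^{-4/5}$ whenever $f''$ is bounded, with no condition at the origin.

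**Keywords:** Biased data; asymmetric kernel; boundary bias; mean integrated squared error; minimax risk

## 1. Introduction

A kernel density estimator for nonnegative data needs a correction near the origin. One may use a boundary kernel, which takes negative values (Müller (1991), Jones (1993)), or an asymmetric kernel, which is a probability density on $[0,\infty)$ (Chen (2000)). For a direct sample from a sufficiently regular density, both give a mean integrated squared error (MISE) of order $n^{-4/5}$. Ouimet (2026) proved that the gamma kernel is rate minimax in $L^2$ over Hölder classes of compactly supported densities with smoothness at most two; see Bertin and Klutchnikoff (2011) for the beta kernel.

Under length-biased (LB) sampling, small values are rarely observed, so the origin is harder to treat. Following Cox (1969), Jones (1991) weighted each observation by its reciprocal. The MISE formula for that estimator requires $\int_0^\infty x^{-1}f(x)\,dx<\infty$ (see Borrajo et al. (2017)), which excludes the exponential density. The sharp minimax theory of Efromovich (2004) assumes a biasing function bounded away from zero. Estimators adapted to the half-line were studied by Mnatsakanov and Ruymgaart (2006) and Chaubey and Li (2013).

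The closest work is Kakizawa (2023). Its Theorem 4 expands the MISE of an asymmetric kernel version of Jones's estimator, with optimal order $n^{-4/5}$. It assumes that $f''$ and $f(x)/x$ are bounded and Hölder continuous, that a moment of order greater than eight exists, and that
$$\int_0^\infty f'(x)^2dx,\qquad \int_0^\infty \{xf''(x)\}^2dx,\qquad \int_0^\infty x^{-3/2}f(x)\,dx \tag{1}$$
are finite. In particular, $f(0)=0$. We improve that theorem in three steps, always assuming a finite mean.

- For kernels satisfying an envelope condition, including the gamma and Birnbaum–Saunders (BS) type kernels, finiteness of (1) suffices for the expansion. Given the first two integrals, the third must be finite for the rate $n^{-4/5}$ to hold. We also determine the MISE when $f(0)>0$ (Theorem 1).
- No nonrandom nonnegative kernel restores the rate $n^{-4/5}$ uniformly once $f(0)>0$ is allowed. Over large Hölder balls of smoothness two, the best rate is $n^{-3/4}$. We give the limiting constant and an optimal kernel (Theorem 2).
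- A signed kernel with a variable bandwidth has an exact expansion of order $n^{-4/5}$ as soon as $f''$ is bounded. Under the assumptions of Kakizawa (2023), a higher-order version converges polynomially faster (Theorem 3).

To our knowledge, the $n^{-3/4}$ barrier, its constant, and the expansions for $f(0)>0$ are new. Several ingredients are not. Higher-order and boundary kernels are classical. A bandwidth that widens at the origin is suggested by the pointwise optimal bandwidth in Borrajo et al. (2017), and by regression with a vanishing design density (Gaïffas (2005), Antoniadis et al. (2014)). Lemma A3 is a weighted form of the variational problem of Epanechnikov (1969).

Section 2 defines the estimators, and Sections 3 and 4 give the assumptions and results. Section 5 treats the exponential density, and Section 6 notes some limitations. Proofs are in the appendices.

Integrals without limits are over $(0,\infty)$, $\|\cdot\|$ is the $L^2(0,\infty)$ norm, and $MISE_f[\hat f]=E_f\|\hat f-f\|^2$. The letters $C,c$ denote positive constants that may change from line to line.

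## 2. Preliminaries

### 2.1. LB Density and Weighted Kernel Estimators

Let $f$ be a density on $[0,\infty)$ with $\mu=\int xf(x)\,dx<\infty$. We observe independent $Y_1,\dots,Y_n$ with density $xf(x)/\mu$. A *kernel* is any nonrandom measurable function $k(s,x)$ on $(0,\infty)^2$. It may depend on $n$, and need not integrate to one. With the denominator of Kakizawa (2023), set
$$\hat f_k(x)=\frac{n^{-1}\sum_{i=1}^nY_i^{-1}k(Y_i,x)}{n^{-1}\sum_{i=1}^n(Y_i+\epsilon)^{-1}+\epsilon},\qquad \epsilon=C'n^{-1/2}, \tag{2}$$
where $C'>0$ is fixed.

### 2.2. Asymmetric Kernel Method

Given densities $p(\cdot\,;y)$ on $(0,\infty)$, $y\ge0$, the kernel of Igarashi and Kakizawa (2020) is
$$k_\beta(s,x)=\beta^{-1}p(s/\beta;x/\beta),\qquad\beta>0.$$
Then $\hat f_{k_\beta}$ is the estimator in Theorem 4 of Kakizawa (2023). The gamma kernel has $p(u;y)=u^ye^{-u}/\Gamma(y+1)$. The qBS kernels (Kakizawa (2021)) have
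$$p(u;y)=C_gw^{-1/2}g\big(\{w^{1/2}S_q(v)-\theta w^{-1/2}\}^2\big)e^{-v}\cosh(qv),$$
where $w=y+c_0$, $v=\log(u/w)$, $S_q(v)=\sinh(qv)/q$ and $S_0(v)=v$. Here $q\ge0$, $c_0>0$, $\theta\in\mathbb R$, and $C_gg(u^2)$ is a density on $\mathbb R$. As in Kakizawa (2023), we require $g(t)\le Ce^{-ct}$. This family includes the BS and log-normal kernels.

### 2.3. Two New Kernels

For $0<\alpha<1$, define the decreasing bandwidth profile
$$\rho(x)=x^{-\alpha}(1+x)^{\alpha-1}.$$
Note that $1/\{x\rho(x)\}=(1+1/x)^{1-\alpha}$ is also decreasing, and is at most $1+x^{\alpha-1}$.

*A nonnegative kernel.* Let $\delta,h>0$ and $\alpha<1/4$. Let $m=m(x)\ge\delta$ be the positive root of $m-\delta^4m^{-3}=x$, and put $w=\min\{m,h\rho(m)\}$. Define
$$k^+_{\delta,h}(s,x)=\frac{3}{4w}\Big\{1-\Big(\frac{s-m}{w}\Big)^2\Big\}_+ . \tag{3}$$
This is an Epanechnikov kernel whose center is moved to the right of $x$. When $w=m$, its support starts at the origin.

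*A signed kernel.* Fix an integer $\ell\ge2$ and $\alpha<1/(2\ell)$. Let $W$ and $W_0$ be bounded functions supported on $[-1,1]$ and $[0,1]$, respectively. Each has integral one and vanishing moments of orders $1,\dots,\ell-1$, and $\int_0^1u^{-1}W_0^2(u)\,du<\infty$. Suitable polynomials exist for every $\ell$. For $\ell=2$, one may take $W(u)=\frac34(1-u^2)$ and $W_0(u)=6u(3-4u)$. With $x_h$ the root of $x=2h\rho(x)$, define
$$k^*_h(s,x)=\begin{cases}\dfrac1{h\rho(x)}W\Big(\dfrac{s-x}{h\rho(x)}\Big),&x\ge x_h,\\[3mm] \dfrac1{x_h}W_0\Big(\dfrac{s-x}{x_h}\Big),&x<x_h.\end{cases} \tag{4}$$

## 3. Assumptions

Theorem 1 uses one assumption on the density and one on the kernel.

**S.** $f$ is differentiable on $(0,\infty)$, $f'$ is locally absolutely continuous there, and $f'$ and $xf''$ belong to $L^2(0,\infty)$.

Under S, $f$ extends continuously to the origin and $f\le1+\|f'\|$.

**K.**

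1. $p(u;y)\le Ce(u;y)$, where $e(u;y)=(1+y)^{-1/2}\{1+|u-y|/(1+y)^{1/2}\}^{-5}$.
2. There are $\zeta_1\in\mathbb R$ and $\zeta_2,\zeta>0$ such that, as $y\to\infty$,
$$\int(u-y)p(u;y)\,du\to\zeta_1,\quad \frac1y\int(u-y)^2p(u;y)\,du\to\zeta_2,\quad y^{1/2}\!\int p^2(u;y)\,du\to\zeta.$$

K.2 follows from Assumption A1 of Kakizawa (2023). K.1 takes the place of Assumptions A2 and A3 there. We do not claim that they imply it, but Appendix A.1 verifies it for the gamma and qBS kernels. Write
$$B_f=\zeta_1f'+\tfrac12\zeta_2xf'',\quad I_B=\|B_f\|^2,\quad I_V=\zeta\int\frac{f(x)}{x^{3/2}}dx,\quad \Lambda=\iint\frac{p^2(u;y)}{u}\,du\,dy.$$

The other results use Hölder balls. For $r>1$, let $j=\lceil r\rceil-1$. The ball $\mathcal H(r,L)$ consists of the densities on $[0,\infty)$ such that
$$\mu\le L,\qquad \max_{0\le i\le j}\sup_x|f^{(i)}(x)|\le L,\qquad |f^{(j)}(x)-f^{(j)}(y)|\le L|x-y|^{r-j}.$$
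Every density with finite mean and bounded second derivative lies in some $\mathcal H(2,L)$. Indeed, its linear Taylor polynomial at $x$ has uniformly bounded $L^1[x,x+1]$ norm, so $f$ and $f'$ are bounded.

## 4. Main Results

### 4.1. Asymptotic Properties of the Asymmetric Kernel Estimator

**Theorem 1.** *Suppose that S and K hold and that $\beta\to0$. Then $I_B>0$, and the following hold.*

*(i) If $I_V<\infty$, then*
$$MISE_f[\hat f_{k_\beta}]=\{1+o(1)\}\big(\beta^2I_B+n^{-1}\beta^{-1/2}\mu I_V\big).$$

*(ii) If $I_V=\infty$, then $n^{4/5}MISE_f[\hat f_{k_\beta}]\to\infty$.*

*(iii) Let $f(0)>0$. If $\Lambda<\infty$, as for the qBS kernels, then*
$$MISE_f[\hat f_{k_\beta}]=\{1+o(1)\}\big(\beta^2I_B+n^{-1}\beta^{-1}\mu f(0)\Lambda\big).$$
*The leading term has minimum $3\{I_B\mu^2f^2(0)\Lambda^2/4\}^{1/3}n^{-2/3}$ over $\beta$. If $\Lambda=\infty$, as for the gamma kernel, the MISE is infinite for every $n$ and $\beta$.*

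**Remark 1.** Part (i) is the conclusion of Theorem 4 of Kakizawa (2023), with only Assumption F(iv) of that paper retained for $f$. The Hölder conditions, the boundedness of $f'$, $f''$ and $f(x)/x$, the higher moment, and the restriction on the decay of $\beta$ are removed. For example, (i) covers every gamma density with shape greater than $3/2$.

**Remark 2.** The second estimator of Kakizawa (2023) is a positive random multiple of $x^{-1}\sum_ik_\beta(Y_i,x)$. Remark 5 there leaves open whether its integrated error near the origin is negligible. It is not, for the gamma kernel or a qBS kernel with positive continuous $g$. In these cases $k_\beta(Y_1,x)$ has a positive limit as $x\downarrow0$, so the estimator is almost surely not square integrable at the origin.

### 4.2. The Best Nonnegative Kernel

For $A,B>0$, let $\mathcal H_{A,B}(L)=\{f\in\mathcal H(2,L):\mu f(0)\le A,\ |f'(0)|\le B\}$.

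**Theorem 2.** *(i) Let $k=k^+_{\delta,h}$, with $h=n^{-1/5}$ and $\delta=dn^{-1/4}$ for a fixed $d>0$. For each $L$, uniformly in $f\in\mathcal H(2,L)$,*
$$n^{3/4}MISE_f[\hat f_k]=\frac8{15}f'(0)^2d^3+\frac65\,\frac{\mu f(0)}{d}+o(1).$$

*(ii) With the infimum taken over all nonnegative kernels,*
$$\lim_{L\to\infty}\liminf_{n\to\infty}\ n^{3/4}\inf_{k\ge0}\ \sup_{f\in\mathcal H_{A,B}(L)}MISE_f[\hat f_k]=\frac{32}{15}\Big(\frac{3A}4\Big)^{3/4}B^{1/2}.$$
*The same holds with $\limsup$ in place of $\liminf$. The kernel in (i), with $d^4=3A/(4B^2)$, attains this constant.*

The obstruction already appears for two elementary densities.

**Corollary 1.** *Let $f_0(x)=e^{-x}$, $f_1(x)=xe^{-x}$ and $1/4\le\gamma<1/3$. If nonnegative kernels $k_n$ satisfy $MISE_{f_1}[\hat f_{k_n}]=O(n^{-3\gamma})$, then*
$$\liminf_{n\to\infty}n^{1-\gamma}MISE_{f_0}[\hat f_{k_n}]>0.$$

Taking $\gamma=4/15$, nonnegative kernels that attain $n^{-4/5}$ at $f_1$ cannot do better than $n^{-11/15}$ at $f_0$.

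### 4.3. Asymptotic Properties of the Signed Kernel Estimator

**Theorem 3.** *Let $k=k_h^*$ be the kernel (4) of order $\ell$, and let $h\to0$.*

*(i) If $f\in\mathcal H(\ell,L)$ for some $L$, then*
$$MISE_f[\hat f_k]=h^{2\ell}a_W^2\int\{\rho^\ell f^{(\ell)}\}^2+\frac{\mu b_W}{nh}\int\frac{f(x)}{x\rho(x)}dx+o\Big(h^{2\ell}+\frac1{nh}\Big),$$
*where $a_W=\int_{-1}^1u^\ell W(u)\,du/\ell!$ and $b_W=\int_{-1}^1W^2(u)\,du$. Both integrals in the expansion are finite.*

*(ii) For $1<r\le\ell$ and each $L$, $\ \sup_{f\in\mathcal H(r,L)}MISE_f[\hat f_k]=O\{h^{2r}+(nh)^{-1}\}$.*

**Remark 3.** With $\ell=2$ and $h\asymp n^{-1/5}$, part (i) gives the rate $n^{-4/5}$ for every density with finite mean and bounded second derivative. A density satisfying the assumptions of Kakizawa (2023), with $f''$ Hölder of exponent $\eta$, lies in some $\mathcal H(2+\eta,L)$. Part (ii), with $\ell=3$ and $h=n^{-1/(5+2\eta)}$, then gives the faster rate $n^{-(4+2\eta)/(5+2\eta)}$. These upper bounds also hold for the nonnegative estimator $\max(\hat f_k,0)$, which is not of the form (2).

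**Corollary 2.** *For $r>1$ and every sufficiently large $L$,*
$$\inf_{\check f}\sup_{f\in\mathcal H(r,L)}MISE_f[\check f]\asymp n^{-\frac{2r}{2r+1}},\qquad \inf_{k\ge0}\sup_{f\in\mathcal H(r,L)}MISE_f[\hat f_k]\asymp n^{-\min\{\frac{2r}{2r+1},\frac34\}},$$
*where the first infimum is over all estimators. Thus, for $r>1$, a nonnegative kernel can be rate minimax if and only if $r\le3/2$.*

## 5. An Example

For $f(x)=e^{-x}$, we have $\mu f(0)=|f'(0)|=1$. Neither the MISE formula for Jones's estimator nor Theorem 4 of Kakizawa (2023) applies. Table 1 lists the values given by Theorems 1–3.

**Table 1.** Asymptotic MISE for the exponential density, with optimized $\beta$, $d$ or $h$.

| Kernel | MISE |
|---|---|
| Gamma | $\infty$ |
| qBS | of order $n^{-2/3}$ |
| Nonnegative kernel (3) | $\frac{32}{15}(\frac34)^{3/4}n^{-3/4}\approx1.719\,n^{-3/4}$ |
| Signed kernel (4), $\ell=2$, Epanechnikov $W$ | of order $n^{-4/5}$ |

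## 6. Discussion

The rate $n^{-3/4}$ has a simple source. A probability kernel on $[0,\infty)$ can remove the first-order bias at $x$ only by having mean $x$. When $f(0)>0$, this costs a variance of order $1/(nx^2)$, which is not integrable at the origin. Accepting first-order bias on $[0,\delta]$ instead gives a total error of order $\delta^3+(n\delta)^{-1}$. A signed kernel can have mean $x$ and still be wide, so it avoids this trade-off.

Our results concern nonrandom smoothing parameters and the biasing function $x$. Data-driven selection and other biasing functions are not treated. The gaps between the exponents in Table 1 are small, and we make no claim about the ranking at moderate sample sizes.

## Appendix A

### Appendix A.1. Verification of the Kernel Conditions

We first record that
$$\int e^2(u;y)\,dy\le C(1+u)^{-1/2}. \tag{A1}$$
The range $(1+u)/2\le1+y\le2(1+u)$ contributes at most $C(1+u)^{-1/2}$. Above this range the integrand is at most $C(1+y)^{-6}$, and below it the integrand is at most $C(1+u)^{-5}$. This proves (A1). Under K.1, it follows that
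$$\kappa(u):=\int p^2(u;y)\,dy\le C(1+u)^{-1/2}.$$
Note that $\Lambda=\int u^{-1}\kappa(u)\,du$.

**Property A1.** *The gamma kernel satisfies K with $\Lambda=\infty$. The qBS kernels satisfy K with $\Lambda<\infty$.*

**Proof.** The gamma density $p(\cdot\,;y)$ has mean and variance $y+1$, and
$$\int p^2du=\frac{\Gamma(2y+1)}{2^{2y+1}\Gamma^2(y+1)}\sim(4\pi y)^{-1/2}.$$
This gives K.2. By Stirling's formula and the inequality $t-1-\log t\ge(t-1)^2/\{2\max(t,1)\}$,
$$p(u;y)\le \frac{C}{(1+y)^{1/2}}\exp\Big\{-\frac{(u-y)^2}{2\max(u,y)}\Big\}\le\frac{C}{(1+y)^{1/2}}\exp\Big\{-\frac{z^2}{2(1+z)}\Big\},$$
where $z=|u-y|/(1+y)^{1/2}$. Hence K.1 holds. As $y\downarrow0$, we have $\int u^{-1}p^2du=4^{-y}\Gamma(2y)/\Gamma^2(y+1)\sim1/(2y)$, so $\Lambda=\infty$.

For the qBS kernels, K.2 holds with $\zeta_2=\int_{\mathbb R}u^2C_gg(u^2)\,du$, $\zeta_1=c_0+\theta+\zeta_2/2$ and $\zeta=\int_{\mathbb R}C_g^2g^2(u^2)\,du$; see Kakizawa (2021) and Kakizawa (2023, Appendix A.1). Put $z=w^{1/2}|v|$. Since $|S_q(v)|\ge|v|$ and $w\ge c_0$,
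$$p(u;y)\le Cw^{-1/2}e^{-cz^2+Cz},\qquad \frac{|u-w|}{w^{1/2}}\le ze^{Cz},\qquad \frac1u\le Ce^{Cz}.$$
Thus $(1+u^{-1})p(u;y)\le Ce(u;y)$. This gives K.1 and, by (A1), $u^{-1}\kappa(u)\le C\min(1,u^{-3/2})$. Hence $\Lambda<\infty$. $\square$

### Appendix A.2. Auxiliary Lemmas

For a kernel $k$, write $Kf(x)=\int k(s,x)f(s)\,ds$ and
$$\mathcal B(k,f)=\|Kf-f\|^2,\qquad \mathcal V(k,f)=\mu\iint k^2(s,x)\frac{f(s)}s\,ds\,dx,\qquad R_n=\mathcal B+\frac{\mathcal V}n.$$

**Lemma A1.** *Under S and K, $\beta^{-2}\mathcal B(k_\beta,f)\to I_B$ as $\beta\to0$.*

**Proof.** Let $\phi(t)=tf''(t)$, extended by zero to $t\le0$. Fix $x>0$, and put
$$\sigma=\{\beta(\beta+x)\}^{1/2},\qquad e_j(t)=\sigma^{-1}(1+|t-x|/\sigma)^{-j}.$$
Then K.1 reads $k_\beta(s,x)\le Ce_5(s)$. Define
$$G(t)=\begin{cases}\int_t^\infty(s-t)k_\beta(s,x)\,ds,&t>x,\\ \int_0^t(t-s)k_\beta(s,x)\,ds,&t<x,\end{cases}\qquad H(t)=\frac{G(t)}{\beta t}.$$
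Taylor's formula with integral remainder gives
$$\frac{Kf(x)-f(x)}\beta=\frac{f'(x)}\beta\int(s-x)k_\beta(s,x)\,ds+\int H(t)\phi(t)\,dt. \tag{A2}$$
The bounds below justify the use of Fubini's theorem. By K, the coefficient of $f'(x)$ is bounded uniformly in $(\beta,x)$ and tends to $\zeta_1$.

We have $G\le C\sigma^2e_3$, and also $G(t)\le Ct^2e_5(t)$ for $t<x$. There are two cases.

- Let $x\ge\beta$, so that $\sigma^2\le2\beta x$. For $t\ge x/2$, the first bound gives $H\le Ce_3$. For $t<x/2$, the second gives $H\le C(x/\beta)e_5\le Ce_3$, because $(|t-x|/\sigma)^2\ge x/(8\beta)$.
- Let $x<\beta$, so that $\beta\le\sigma\le2\beta$. Then $H(t)\le C/t$ for $t>x$, and $H(t)\le C/x$ for $t<x$.

Let $\phi^*$ be the Hardy–Littlewood maximal function of $\phi$. For every $\beta$, the absolute value of (A2) is therefore at most
$$C\Big\{|f'(x)|+\phi^*(x)+\int_x^\infty\frac{|\phi(t)|}t\,dt\Big\}.$$
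This is in $L^2$ by the maximal inequality and Hardy's inequality.

At a Lebesgue point $x>0$ of $\phi$, we have $\int e_3(t)|\phi(t)-t\phi(x)/x|\,dt\to0$. Here and above we use the standard properties of approximate identities with a decreasing integrable majorant (Stein (1970, Chapter III, Theorem 2)). Moreover,
$$\int tH(t)\,dt=\frac1{2\beta}\int(s-x)^2k_\beta(s,x)\,ds\to\frac{\zeta_2x}2.$$
Hence (A2) tends to $B_f(x)$ almost everywhere, and dominated convergence completes the proof. $\square$

**Lemma A2.** *Assume K. For every density $f$ with finite mean, $\beta^{1/2}\mathcal V(k_\beta,f)\to\mu I_V\in(0,\infty]$ as $\beta\to0$. If $f$ is bounded and continuous with $f(0)>0$, then $\beta\mathcal V(k_\beta,f)\to\mu f(0)\Lambda$ when $\Lambda<\infty$, whereas $\mathcal V(k_\beta,f)=\infty$ for all $\beta$ when $\Lambda=\infty$.*

**Proof.** Let
$$T_\beta\varphi=\beta^{1/2}\iint k_\beta^2(s,x)\varphi(s)\,ds\,dx=\beta^{-1/2}\int\kappa(s/\beta)\varphi(s)\,ds.$$
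By (A1), $|T_\beta\varphi|\le C\int s^{-1/2}|\varphi(s)|\,ds$.

Let $\varphi$ be continuous with compact support in $(0,\infty)$. By K,
$$\beta^{1/2}\int k_\beta^2(s,x)\varphi(s)\,ds\to\zeta x^{-1/2}\varphi(x)\quad\text{for each }x>0.$$
For $\beta\le1$, the left side is bounded in absolute value by $Cx^{-1/2}$ for all $x$, and by $Cx^{-6}$ for large $x$. Thus $T_\beta\varphi\to\zeta\int x^{-1/2}\varphi(x)\,dx$. The uniform bound extends this limit to all $\varphi\in L^1(s^{-1/2}ds)$. By truncation from below, it extends to $\varphi(s)=f(s)/s$ even if $I_V=\infty$. This is the first claim.

Next, $\beta\mathcal V(k_\beta,f)=\mu\int u^{-1}\kappa(u)f(\beta u)\,du$. If $\Lambda<\infty$, use dominated convergence. If $\Lambda=\infty$, (A1) shows that the divergence occurs at $u=0$, where $f(\beta u)$ is bounded away from zero. $\square$

**Lemma A3.** *If $\nu\ge0$, $0<\int\nu<\infty$ and $\int s\nu(s)\,ds<\infty$, then*
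$$\int\frac{\nu^2(s)}s\,ds\ge\frac34\,\frac{(\int\nu)^4}{\{\int s\nu(s)\,ds\}^2}.$$
*Equality holds for $\nu(s)=3s(2m-s)_+/(4m^3)$, for which both sides equal $3/(4m^2)$.*

**Proof.** By homogeneity, assume $\int\nu=1$, and let $m=\int s\nu(s)\,ds$. The Cauchy–Schwarz inequality gives
$$m^2\le\Big\{\int(2m-s)_+\nu(s)\,ds\Big\}^2\le\int_0^{2m}s(2m-s)^2ds\int\frac{\nu^2(s)}s\,ds=\frac{4m^4}3\int\frac{\nu^2(s)}s\,ds.$$
Both steps are equalities for the stated $\nu$. $\square$

## Appendix B

### Appendix B.1. Removal of the Random Denominator

The next lemma needs no inverse moment of $f$ and no bound on the kernel.

**Lemma B1.** *Suppose that $f\le L$ and $\mu\le L$. There are $C,n_0$, depending only on $L$ and $C'$, such that, for $n\ge n_0$ and every kernel with $\mathcal V<\infty$,*
$$\big|MISE_f[\hat f_k]^{1/2}-R_n^{1/2}\big|\le C\big(n^{-1/4}R_n^{1/2}+n^{-1/2}\log n\big).$$
*If $k\ge0$ and $\mathcal V=\infty$, the MISE is infinite for every $n$.*

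**Proof.** Since $f\le L$, we have $\mu\ge1/(2L)$ and $\|f\|^2\le L$. Write $\hat f_k=\Phi/D$, where
$$\Phi=\frac1n\sum_{i=1}^nZ_i,\qquad Z_i=\frac\mu{Y_i}k(Y_i,\cdot),\qquad D=\frac1n\sum_{i=1}^n\frac\mu{Y_i+\epsilon}+\mu\epsilon.$$
Then $E\|Z_i\|^2=\mathcal V$ and $\mu\epsilon\le D\le\mu(\epsilon^{-1}+\epsilon)$. If $k\ge0$, then $\Phi\ge Z_1/n$, which proves the last claim.

Now let $\mathcal V<\infty$. Then $EZ_i=Kf$, and
$$0\le R_n-E\|\Phi-f\|^2=n^{-1}\|Kf\|^2\le2n^{-1}(R_n+L). \tag{B1}$$

Put $J=\int f(s)(s+\epsilon)^{-1}ds\le C\log n$. We have $ED-1=\epsilon(\mu-J)$. Each variable $\mu/(Y_i+\epsilon)$ lies in $[0,\mu/\epsilon]$ and has variance at most $\mu J$. This and Bernstein's inequality give
$$E(D-1)^2\le Cn^{-1}\log^2n,\qquad P(|D-ED|>n^{-1/4})\le\pi_n:=2e^{-cn^{1/4}}. \tag{B2}$$

Let $\mathcal E=\{|D-1|\le3n^{-1/4}\}$ and $D_1=D-\mu/\{n(Y_1+\epsilon)\}$. Since $|D-D_1|\le Cn^{-1/2}$, for large $n$,
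$$\mathcal E^c\subset\{|D_1-1|>2n^{-1/4}\}\subset\{|D-ED|>n^{-1/4}\}.$$
The middle event is independent of $Y_1$. By convexity and exchangeability,
$$E[\|\Phi\|^2;\mathcal E^c]\le E[\|Z_1\|^2;\mathcal E^c]\le\pi_n\mathcal V.$$
Using $D\ge\mu\epsilon$, we obtain
$$E\big[\|\hat f_k-f\|^2+\|\Phi-f\|^2;\mathcal E^c\big]\le Cn^2\pi_n(R_n+n^{-1}). \tag{B3}$$

On $\mathcal E$, the identity $\hat f_k-\Phi=(D^{-1}-1)\{(\Phi-f)+f\}$ gives
$$\|\hat f_k-\Phi\|\le Cn^{-1/4}\|\Phi-f\|+C|D-1|.$$
The result follows from this bound, (B1)–(B3), and the triangle inequality in $L^2(P\times dx)$. $\square$

In particular, $MISE_f[\hat f_k]/R_n\to1$ whenever $R_n<\infty$ and $nR_n/\log^2n\to\infty$.

### Appendix B.2. Proofs of Main Results

**Proof of Theorem 1.** If $I_B=0$, then $f'$ is a multiple of a power of $x$. Square integrability forces $f'=0$, which is impossible for a density. Hence $I_B>0$.

By Lemmas A1 and A2, $R_n\ge c(\beta^2+n^{-1}\beta^{-1/2})\ge cn^{-4/5}$ for large $n$. Parts (i) and (iii) now follow from these lemmas, Lemma B1 and Property A1.

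If $I_V=\infty$, then for every $T>0$ and all large $n$,
$$R_n\ge\tfrac12I_B\beta^2+Tn^{-1}\beta^{-1/2}\ge cT^{4/5}n^{-4/5},$$
with $c$ independent of $T$. Lemma B1 gives (ii). $\square$

For Theorem 2, let $M=M(z)\ge1$ solve $M-M^{-3}=z$, for $z\ge0$. By convexity,
$$\min_{m>0}\{(m-z)^2+m^{-2}\}=M^{-6}+M^{-2}. \tag{B4}$$
Since $dz=(1+3M^{-4})\,dM$,
$$\int M^{-6}dz=\frac8{15},\qquad\int M^{-2}dz=\frac85. \tag{B5}$$

**Proof of Theorem 2(i).** For later use, we begin with $f\in\mathcal H(r,L)$, $1<r\le2$, and arbitrary $\delta,h\le1$. At $x=\delta z$, we have $m=\delta M$ and $m-x=\delta M^{-3}$. The kernel is symmetric about $m$, and $w\le h\rho(m)\le h\rho(x)$. Hence
$$|Kf(x)-f(m)|\le Ch^r\rho^r(x),\qquad\text{where }\rho^r\in L^1\cap L^2. \tag{B6}$$

Consider first the variance on the set $\{x:w<m\}$. On the support of (3), we have $k\le3(s-m+w)/(2w^2)$ and $(s-m+w)/s\le2w/m$. Thus $k/s\le3/(wm)$. This set therefore contributes to $\mathcal V$ at most
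$$\frac{3\mu}h\int\frac{Kf(x)}{m\rho(m)}dx\le\frac{3\mu}h\int(1+x^{\alpha-1})Kf(x)\,dx\le\frac Ch. \tag{B7}$$
The last step uses $Kf\le L$ and $\int Kf\le C$. The latter follows from (B6) and $dx/dm\le4$.

On $\{x:w=m\}$, Lemma A3 gives $\int s^{-1}k^2ds=3/(4m^2)$. Together with $|f(m)-f(x)|\le L\delta M^{-3}$ and (B5)–(B7), this yields
$$R_n\le C\{\delta^3+h^{2r}+(n\delta)^{-1}+(nh)^{-1}\}. \tag{B8}$$

Now take $r=2$ and the stated $\delta,h$. We have
$$\big|\delta^{-1}\{f(m)-f(x)\}-f'(0)M^{-3}\big|\le L\min(2,\delta M)M^{-3},$$
and the right side tends to zero in $L^2(dz)$. Since $h^4=o(\delta^3)$, (B5) and (B6) give $\delta^{-3}\mathcal B=\frac8{15}f'(0)^2+o(1)$.

For each fixed $z$, we have $w=m$ for large $n$. On the support $[0,2m]$, also $|f(s)-f(0)|\le L\min(1,2\delta M)$. Dominated convergence, (B7) and $\delta/h\to0$ give
$$\delta\mathcal V=\frac34\mu f(0)\int M^{-2}dz+o(1)=\frac65\mu f(0)+o(1).$$
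All error bounds depend on $f$ only through $L$. Lemma B1 completes the proof. $\square$

**Proof of Theorem 2(ii).** The upper bound follows from (i) with $d^4=3A/(4B^2)$. We prove the lower bound in two steps.

*Step 1: two densities.* Fix $0<A'<A$ and $0<B'<B$. Choose a smooth, compactly supported density $f_*$ on $[0,\infty)$ that is constant on some $[0,t_0]$ and whose mean $\mu_*$ satisfies $\mu_*f_*(0)=A'$. To construct one, give a small weight to a density that is constant and positive near zero, so that the product is below $A'$. Then move the remaining mass to the right until equality holds.

Put $\lambda=B'/f_*(0)$. For $0<\tau<1/\lambda$, define
$$\psi(s)=\lambda\tau(1-e^{-s/\tau}),\qquad f_\pm=\frac{f_*(1\pm\psi)}{1\pm\int f_*\psi}.$$
Since $0\le\psi\le\lambda\tau$, both $f_\pm$ belong to $\mathcal H_{A,B}(L)$ when $\tau$ is small and $L$ is then large.

Let $k=k_n\ge0$ be any sequence of kernels. By Lemma B1, we may assume $\mathcal V(k,f_\pm)<\infty$. Put $\chi=(1-\lambda\tau)/(1+\lambda\tau)$. The parallelogram identity and $f_\pm\ge\chi f_*$ give
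$$\max_\pm R_n(k,f_\pm)\ge\chi^2\int Q_n(x)\,dx, \tag{B9}$$
where
$$Q_n(x)=\{Kf_*(x)-f_*(x)\}^2+\{K(f_*\psi)(x)-f_*(x)\psi(x)\}^2+\frac{\mu_*}n\int k^2(s,x)\frac{f_*(s)}s\,ds.$$

*Step 2: a pointwise bound.* Define $\delta$ by $\delta^4=3A'/(4nB'^2)$. We claim that, for almost every $z>0$,
$$\liminf_{n\to\infty}\frac{Q_n(\delta z)}{(B'\delta)^2}\ge M^{-6}(z)+M^{-2}(z). \tag{B10}$$
It suffices to consider a subsequence along which the ratio has a finite limit. Put
$$\nu_n(s)=k(s,\delta z)\frac{f_*(s)}{f_*(0)},\qquad m_n=\frac1{\lambda\delta}\int\nu_n\psi.$$
The first term of $Q_n$ shows that $\int\nu_n\to1$. The second, divided by $(B'\delta)^2$, equals $\{m_n-z+o(1)\}^2$. Hence $m_n$ is bounded, and we may assume $m_n\to m\ge0$.

Fix $0<t\le t_0$. Since $\nu_n\ge0$ and $\psi$ is increasing, $\int_t^\infty\nu_n\le\lambda\delta m_n/\psi(t)\to0$. Also $\psi(s)\ge\lambda se^{-t/\tau}$ on $[0,t]$. Consequently,
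$$\int_0^t\nu_n\to1,\qquad\int_0^ts\nu_n(s)\,ds\le e^{t/\tau}\delta m_n.$$
Apply Lemma A3 to the restriction of $\nu_n$ to $[0,t]$. The third term of $Q_n(\delta z)/(B'\delta)^2$ is then at least
$$\frac{A'}{n(B'\delta)^2}\int_0^t\frac{\nu_n^2(s)}s\,ds\ge\{1+o(1)\}e^{-2t/\tau}m_n^{-2}.$$
Thus $m>0$, and the limit of the ratio is at least $(m-z)^2+e^{-2t/\tau}m^{-2}$. Letting $t\downarrow0$ and using (B4) proves (B10).

By Fatou's lemma, (B5) and (B9),
$$\liminf_{n\to\infty}n^{3/4}\max_\pm R_n(k_n,f_\pm)\ge\chi^2\,\frac{32}{15}\Big(\frac{3A'}4\Big)^{3/4}B'^{1/2}.$$
Lemma B1 transfers this bound to the MISE. The densities $f_\pm$ do not depend on $n$ or on the kernels. Let $L\to\infty$, then $\tau\downarrow0$, and finally $A'\uparrow A$ and $B'\uparrow B$. $\square$

**Proof of Corollary 1.** Put $\delta=n^{-\gamma}$. Lemma B1 gives $\mathcal B(k_n,f_1)=O(\delta^3)$. Suppose that the conclusion fails. Then, along a subsequence, $R_n(k_n,f_0)=o(n^{\gamma-1})$, and in particular $\mathcal B(k_n,f_0)=o(\delta)$.

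By Chebyshev's inequality, there is a subset of $(0,\delta)$ of measure at least $\delta/2$ on which $Kf_0\ge1/2$ and $Kf_1\le C\delta$. For such $x$, the function $\nu(s)=k_n(s,x)e^{-s}$ has $\int\nu=Kf_0(x)$ and $\int s\nu(s)\,ds=Kf_1(x)$. Lemma A3 gives
$$\int k_n^2(s,x)\frac{f_0(s)}s\,ds\ge\int\frac{\nu^2(s)}s\,ds\ge c\delta^{-2}.$$
Hence $R_n(k_n,f_0)\ge c/(n\delta)=cn^{\gamma-1}$, a contradiction. $\square$

**Proof of Theorem 3.** Let $f\in\mathcal H(r,L)$ with $1<r\le\ell$. Take $h\le1/2$, so that $x_h<1$, and note that $x_h\to0$ as $h\to0$.

*Bias.* For $x<x_h$, we have $x_h=2h\rho(x_h)\le2h\rho(x)$. Taylor's formula and the vanishing moments therefore give
$$|Kf(x)-f(x)|\le Ch^r\rho^r(x)\quad\text{for all }x>0. \tag{B11}$$
Here $\rho^r\in L^2$, because $2r\alpha<1<2r$.

*Variance.* Put $v_h(x)=h\int s^{-1}k^2(s,x)f(s)\,ds$. For $x<x_h$,
$$v_h(x)\le\frac{Lh}{x_h^2}\int_0^1\frac{W_0^2(u)}u\,du=\frac C{x_h\rho(x_h)}\le\frac C{x\rho(x)}.$$
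For $x\ge x_h$, the half-width $w=h\rho(x)$ is at most $x/2$, so
$$v_h(x)\le\frac C{x\rho(x)}\cdot\frac1{2w}\int_{x-w}^{x+w}f(s)\,ds.$$
The last average is at most $L$. It is also at most $f(x)+Cw^{\min(r,2)}$, because the linear Taylor term integrates to zero. Therefore
$$v_h(x)\le\begin{cases}Cx^{\alpha-1},&x\le1,\\ C\{f(x)+x^{-\min(r,2)}\},&x>1.\end{cases} \tag{B12}$$
The integral of this bound is finite, uniformly over $\mathcal H(r,L)$. Part (ii) follows from (B11), (B12) and Lemma B1.

For (i), take $r=\ell$. The Lipschitz function $f^{(\ell-1)}$ is differentiable almost everywhere. At each such point $x>0$,
$$h^{-\ell}\{Kf(x)-f(x)\}\to a_W\rho^\ell(x)f^{(\ell)}(x),\qquad v_h(x)\to\frac{b_Wf(x)}{x\rho(x)}.$$
By (B11) and (B12), dominated convergence gives the stated expansion for $R_n$. Since $h^{2\ell}+(nh)^{-1}\ge cn^{-2\ell/(2\ell+1)}$, Lemma B1 gives it for the MISE. $\square$

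**Proof of Corollary 2.** The first upper bound is Theorem 3(ii), with $\ell=\lceil r\rceil$ and $h=n^{-1/(2r+1)}$. For $r\le2$, the second follows from (B8) and Lemma B1, with the same $h$ and $\delta=n^{-1/4}$. For $r>2$, use $\mathcal H(r,L)\subset\mathcal H(2,L)$.

The densities $f_\pm$ in the proof of Theorem 2(ii) lie in $\mathcal H(r,L)$ for large $L$. This gives the lower bound $cn^{-3/4}$ for nonnegative kernels.

The lower bound for all estimators is the usual hypercube argument. Take a smooth, compactly supported density $f_*$ that is positive on $[1,2]$. Take a smooth $\varphi\ne0$, supported in $(0,1)$, with $\int\varphi=\int u\varphi(u)\,du=0$. For $N=\lceil n^{1/(2r+1)}\rceil$ and $\omega\in\{0,1\}^N$, put
$$f_\omega(x)=f_*(x)+N^{-r}\sum_{j=0}^{N-1}\omega_j\varphi\{N(x-1)-j\}.$$
For large $L$ and $n$, these are densities in $\mathcal H(r,L)$ with a common mean. If $\omega$ and $\omega'$ differ in one coordinate, the $\chi^2$ divergence between the LB densities is at most $CN^{-2r-1}$. The Kullback–Leibler divergence between the laws of the samples is therefore bounded.

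By Assouad's lemma (Tsybakov (2009, Theorem 2.12)), every estimator of $\omega$ then has maximal expected Hamming loss at least $cN$. Each differing coordinate contributes $\|\varphi\|^2N^{-2r-1}$ to $\|f_\omega-f_{\omega'}\|^2$. Applying the lemma to the $f_\omega$ nearest to $\check f$ shows that the maximal MISE of $\check f$ is at least $cN^{-2r}$. $\square$
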